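# The gain needed to stabilize geodesic perturbations of a crowd by localized controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowd in $\mathbb R^d$ obeys a nonlocal continuity equation. It is controlled by a localized vector field, whose Lipschitz constant we call the gain. The initial density is bounded above and below on a connected Lipschitz domain, and it is perturbed along Wasserstein geodesics inside a convex room. We prove that a fixed gain cannot in general reduce an error of order $\varepsilon$ below order $\varepsilon^{3/2}$. Reducing all such errors to $\varepsilon^{1+\kappa}$ requires a gain of order at least $\log(1/\varepsilon)$.

Both bounds are sharp for short geodesics and $C^{1,1}$ drifts, under a crossing condition with weak coupling. We also find the leading constant in the limit of short geodesics and small control amplitudes, provided agents spend no time on the boundary of the control set. If the crowd fills the room, the optimal gain is $\frac{2\kappa}{3\tau}\log(1/\varepsilon)$, where $\tau$ is the shortest time an agent spends in the control set. Otherwise a boundary term appears, which we determine when $\kappa\le 2/d$ or $d=1$.

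## I. Introduction

Large groups of interacting agents, such as pedestrians or vehicles, can often be influenced only in part of the space through which they move. A standard model of this situation is

$$\partial_t\mu_t+\nabla_x\cdot\big((V_t(x,\mu_t)+u_t(x))\mu_t\big)=0,\qquad t\in[0,T].\tag{1}$$

The state belongs to the space $\mathcal P_c(\mathbb R^d)$ of compactly supported probability measures, with the Wasserstein distance $\mathcal W_2$. A control $u$ is *admissible* if it is bounded, measurable in $t$, uniformly Lipschitz in $x$, and supported in a given open set $\omega$. We call $\sup_t\operatorname{Lip}(u_t)$ its *gain* and $\|u\|_\infty$ its *amplitude*. The controlled trajectory is denoted by $\mu^u_t$.

Fix a compact convex set $\Omega$, the room, and an absolutely continuous measure $\varrho_0\in\mathcal P_{ac}(\Omega)$. From now on, $\mu_t$ is the *reference trajectory*, which starts from $\varrho_0$ with $u=0$. For $r\in(0,1]$, consider the starting set

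$$S_r:=\{\varrho_s:\ s\in[0,r],\ (\varrho_s)_{s\in[0,1]}\text{ is the geodesic from }\varrho_0\text{ to some }\varrho_1\in\mathcal P_{ac}(\Omega)\}.$$

Pogodaev and Rossi [1] call a set *$\kappa$-stabilized* if each of its elements within distance $\varepsilon$ of $\varrho_0$ can be steered to within $C\varepsilon^{1+\kappa}$ of $\mu_T$. Their main theorem states that $S_r$ has this property for some $\kappa,r>0$, provided every agent crosses $\omega$. It builds on [2], where the control has a feedback coefficient proportional to $\kappa\log(1/\varepsilon)$ and $\kappa$ stays below a threshold. Whether that threshold can be exceeded is asked in [2].

The negative results of [1], [2] concern whole Wasserstein balls and use atomic or nearly atomic measures. They give no obstruction inside $S_r$. For fields independent of $\mu$, Duprez, Morancey and Rossi [3], [4] studied approximate controllability and minimal time, with no constraint on the gain.

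This paper asks how much stabilization a given gain can provide on $S_r$. We measure it as follows.

**Definition 1.1.** For $L\ge0$ and $\alpha\in(0,\infty]$, let $E_\alpha(\varrho,L)$ be the infimum of $\mathcal W_2(\mu^u_T,\mu_T)$ over admissible controls of gain at most $L$ and amplitude at most $\alpha$, where $\mu_0^u=\varrho$. The *worst-case error* and the *optimal gain* are

$$\mathcal E_\alpha(r,\varepsilon,L):=\sup\{E_\alpha(\varrho,L):\ \varrho\in S_r,\ \mathcal W_2(\varrho,\varrho_0)<\varepsilon\},$$

$$L^*_\alpha(r,\kappa,\varepsilon):=\inf\{L\ge0:\ \mathcal E_\alpha(r,\varepsilon,L)\le\varepsilon^{1+\kappa}\}.$$

### A. Assumptions and main results

Write $K:=\operatorname{spt}\varrho_0$, and let $\Phi_t$ be the flow of $V_t(\cdot,\mu_t)$. The first two assumptions are those of [1], except that we record the Lipschitz constant in $\mu$ separately.

**Assumption $(A_1)$.** The field $V$ is measurable in $t$. There are $M>0$ and $N\in[0,M]$ such that $|V|\le M$ and
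$$|V_t(x,\mu)-V_t(x',\mu')|\le M|x-x'|+N\,\mathcal W_2(\mu,\mu').$$

**Assumption $(A_2)$.** For each $x\in K$, the curve $\Phi_t(x)$ meets $\omega$ at some $t\in(0,T)$.

**Assumption $(A_3)$.** The set $K$ is the closure of a connected open set with Lipschitz boundary. On $K$, the density of $\varrho_0$ lies between two positive constants.

The next assumption is used only for upper bounds.

**Assumption $(A_4)$.** The derivative $D_xV_t$ exists and is Lipschitz in $(x,\mu)$, uniformly in $t$. Moreover, the times in $(A_2)$ can be chosen in an open interval $J\subset(0,T)$ whose length $\ell$ satisfies
$$N(e^{M\ell}-1)<M.\tag{2}$$

Given $(A_2)$, the weak coupling condition (2) holds for local fields, for sufficiently weak interactions, and when $MT<\log2$. It holds for interactions of any strength if the whole crowd lies in $\omega$ at some instant.

Our first result identifies the best exponent available with a fixed gain, measured against the geodesic parameter.

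**Theorem 1.2.** *Let $(A_1)$ and $(A_3)$ hold.*

*(i) There are $c>0$ and a geodesic $(\varrho_s)$ from $\varrho_0$ to a measure in $\mathcal P_{ac}(\Omega)$ such that, whatever $\omega$ is,*
$$E_\infty(\varrho_s,L)\ge c\,(se^{-LT})^{3/2}\qquad\text{for all }s\in(0,1],\ L\ge0.$$

*(ii) If $(A_2)$ and $(A_4)$ also hold, then for every $L>0$ there are $C,r_0>0$ such that*
$$E_{Cr}(\varrho,L)\le Cr^{3/2}\qquad\text{for all }r\in(0,r_0],\ \varrho\in S_r.$$

Under these assumptions, a fixed gain therefore achieves $\kappa=1/2$ along each geodesic, and no larger $\kappa$ along some. Stabilizing the whole set $S_r$ is harder, because $\varepsilon$ may be much smaller than $r$.

To describe its cost, define the *dwell time* and the *free boundary* of the crowd by
$$\tau(x):=\mathcal L^1\{t\in[0,T]:\Phi_t(x)\in\omega\},\qquad \Gamma:=K\cap\overline{\Omega\setminus K}.$$
The function $\tau$ is lower semicontinuous. Put $\tau_K:=\min_K\tau$ and $\tau_\Gamma:=\min_\Gamma\tau$. The set $\Gamma$ is empty exactly when $K=\Omega$, and then $\tau_\Gamma:=\infty$. Under $(A_2)$ we have $0<\tau_K\le\tau_\Gamma$.

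**Assumption $(A_5)$.** For each $x\in K$, the set $\{t:\Phi_t(x)\in\partial\omega\}$ has measure zero.

For $\kappa>0$ and $j\in\{1,d\}$, set
$$\kappa_j:=\min\Big\{\kappa,\ \frac23\Big(\kappa+\frac1j\Big)\Big\},\qquad \gamma_j:=\max\Big\{\frac{2\kappa}{3\tau_K},\ \frac{\kappa_j}{\tau_\Gamma}\Big\}.$$

**Theorem 1.3.** *(i) Under $(A_1)$ and $(A_3)$, for all $r\in(0,1]$ and $\kappa>0$,*
$$\liminf_{\varepsilon\to0}\frac{L^*_\infty(r,\kappa,\varepsilon)}{\log(1/\varepsilon)}\ge\frac{2\kappa}{3T}.$$
*If $K\ne\Omega$, the right-hand side can be replaced by $\kappa_d/T$.*

*(ii) Let $(A_1)$–$(A_5)$ hold and let $\delta\in(0,1)$. For every sufficiently small $\alpha>0$ there is $r_0>0$ such that, for all $r\in(0,r_0]$ and $\kappa>0$,*
$$(1-\delta)\gamma_d\le\liminf_{\varepsilon\to0}\frac{L^*_\alpha(r,\kappa,\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{L^*_\alpha(r,\kappa,\varepsilon)}{\log(1/\varepsilon)}\le(1+\delta)\gamma_1.$$
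*The first inequality does not require $(A_4)$.*

The two constants agree when $d=1$. In any dimension,
$$\gamma_d=\gamma_1=\begin{cases}\dfrac{2\kappa}{3\tau_K}&\text{if }K=\Omega,\text{ or more generally if }\tau_\Gamma\ge\tfrac32\tau_K,\\[2mm] \max\Big\{\dfrac{2\kappa}{3\tau_K},\dfrac{\kappa}{\tau_\Gamma}\Big\}&\text{if }\kappa\le 2/d.\end{cases}$$

We draw three conclusions. First, under $(A_1)$ and $(A_3)$, no family of controls with bounded gain $\kappa$-stabilizes $S_r$, for any $\kappa,r>0$. Logarithmic growth of the gain is unavoidable. Second, under $(A_1)$–$(A_5)$ every $\kappa$ is attainable, and the optimal constant is known in the cases just listed. Third, empty space in the room raises the cost. If all agents have the same dwell time and $\kappa\le2/d$, any enlargement of the room beyond $K$ multiplies the constant by $3/2$.

The results have two limitations. The exact constant is left open when $\gamma_d<\gamma_1$. Also, $(A_4)$ is not assumed in the statements of [1], [2], and we claim no upper bound without it. Our proofs do not use the theorems of those papers.

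### Notation

We write $B_h(F)$ for the open $h$-neighborhood of a point or set $F$, and $\overline B_h(F)$ for its closure. The symbol $\sharp$ denotes pushforward, and $\|\cdot\|_{\varrho_0}$ is the norm of $L^2(\varrho_0;\mathbb R^d)$. Matrices carry the operator norm. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they do not depend on $s,r,\varepsilon$, the gain or the perturbation.

## II. Two estimates in the Wasserstein space

### A. Basic facts

We use the following facts from optimal transport [5]. The optimal map $\mathcal T$ from $\varrho_0$ to $\varrho_1$ is the unique gradient of a convex function with $\mathcal T_\sharp\varrho_0=\varrho_1$. The geodesic is $\varrho_s=(\mathrm{id}+s(\mathcal T-\mathrm{id}))_\sharp\varrho_0$, and $\mathcal W_2(\varrho_s,\varrho_0)=s\|\mathcal T-\mathrm{id}\|_{\varrho_0}$.

Under $(A_1)$, equation (1) has a unique solution starting from $\varrho$. It equals $X_{t\sharp}\varrho$, where $X_t$ is the flow of $V_t(\cdot,\mu^u_t)+u_t$; see [6]. By Grönwall's lemma, $E_\alpha(\cdot,L)$ is $e^{(2M+L)T}$-Lipschitz.

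Treating $u$ as a bounded forcing term instead gives $\mathcal W_2(\mu^u_t,\mu_t)\le e^{2MT}(\mathcal W_2(\varrho,\varrho_0)+T\|u\|_\infty)$. It follows that
$$|X_t(z)-\Phi_t(x)|\le C\big(|z-x|+\mathcal W_2(\varrho,\varrho_0)+\|u\|_\infty\big),\tag{3}$$
where $C$ depends only on $M$ and $T$.

### B. Measures with a gap

Isoperimetry has been used to show that Lipschitz images of a Gaussian fit disconnected distributions poorly [7], [8]. The next lemma applies the same idea to $\mathcal W_2$.

**Lemma 2.1.** *Assume $(A_3)$. Let $\nu\in\mathcal P_c(\mathbb R^d)$ be concentrated on two closed sets $F_0,F_1$ at distance at least $w>0$. Suppose that $m:=\nu(F_0)\in(0,1/2]$. Then*
$$\mathcal W_2^2(\nu,\varrho_0)\ge c\min\{mw^2,\ m^{1-1/d}w^3\},$$
*where $c$ depends only on $\varrho_0$.*

*Proof.* We may assume that $\mathcal W_2^2(\nu,\varrho_0)<mw^2/18$. An optimal plan then moves a mass less than $m/2$ farther than $w/3$. Hence $\varrho_0(\overline B_{w/3}(F_i))\ge m/2$ for $i=0,1$.

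Let $\psi$ be the function $3\operatorname{dist}(\cdot,F_0)/w-1$, truncated to $[0,1]$. It equals $i$ on $\overline B_{w/3}(F_i)$. So it differs from its mean $\bar\psi$ over $K$ by at least $1/2$ on a subset of $K$ of volume at least $cm$. Its gradient vanishes almost everywhere outside the layer $Q:=\{0<\psi<1\}$.

The Sobolev–Poincaré inequality on a connected Lipschitz domain [9, Ch. 3], with exponent $\infty$ when $d=1$, gives
$$cm^{1-1/d}\le\|\psi-\bar\psi\|_{L^{d/(d-1)}(K)}\le C\int_K|\nabla\psi|\,dx\le \frac Cw\,\varrho_0(Q).$$
Every point of $Q$ is at distance at least $w/3$ from $F_0\cup F_1$. Therefore $\mathcal W_2^2(\nu,\varrho_0)\ge(w/3)^2\varrho_0(Q)\ge cm^{1-1/d}w^3$. ∎

### C. Lipschitz approximation of geodesic directions

**Definition 2.2.** Given $R>0$, let $\mathcal V$ be the set of smooth maps $v:\mathbb R^d\to\mathbb R^d$ such that
$$|v|\le R,\qquad\langle Dv(x)z,z\rangle\ge-|z|^2\ \text{ for all }x,z,\qquad(\mathrm{id}+v)(\Omega)\subset\Omega.$$

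We fix $R=R(\Omega)$ large enough for the following lemma.

**Lemma 2.3.** *If $\mathcal T$ is the optimal map from $\varrho_0$ to a measure in $\mathcal P_{ac}(\Omega)$, then $\mathcal T-\mathrm{id}$ is a limit in $L^2(\varrho_0)$ of elements of $\mathcal V$.*

*Proof.* By Kantorovich duality, we can take $\mathcal T=\nabla\phi$ with $\phi(x)=\max_{y\in\Omega}(\langle x,y\rangle-\psi(y))$ for a continuous $\psi$. This function is convex on $\mathbb R^d$, and $\nabla\phi\in\Omega$ almost everywhere. The mollifications $\mathcal T_n$ of $\nabla\phi$ are monotone, take values in $\Omega$, and converge to $\mathcal T$ in $L^2(\varrho_0)$.

Mollifying the projection onto a large ball with an even kernel gives a smooth, bounded, $1$-Lipschitz map $\pi$ equal to the identity on $\Omega$. Take $v_n=\mathcal T_n-\pi$. ∎

We now estimate the error of the Yosida approximation, which was used for a different purpose in [1]. Inequality (4) below adapts a classical inequality for monotone operators [10, Prop. 2.6]. A related estimate of order $\lambda$, in terms of the supremum of the map, is due to Carlier, Delalande and Mérigot [11, Cor. 2.2]. We need the $L^2$ norm of the displacement on the right of (5).

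**Lemma 2.4.** *Let $v\in\mathcal V$ and $\lambda\in(0,1/2]$. The map $v_\lambda:=v\circ(\mathrm{id}+\lambda v)^{-1}$ is smooth on $\mathbb R^d$. It satisfies $|v_\lambda|\le R$, $|Dv_\lambda|\le3/\lambda$ and*
$$|v-v_\lambda|^2\le|v|^2-(1-2\lambda)|v_\lambda|^2.\tag{4}$$
*For every Lipschitz function $\psi:\Omega\to[0,1]$,*
$$\int_\Omega\psi\,|v-v_\lambda|^2dx\le\lambda\big(d+2+R\operatorname{Lip}(\psi)\big)\int_{\{\psi>0\}}|v|^2dx.\tag{5}$$

*Proof.* The map $P:=\mathrm{id}+\lambda v$ is proper, and the singular values of $DP$ are at least $1-\lambda$. By Hadamard's theorem, a proper local diffeomorphism of $\mathbb R^d$ is a diffeomorphism. The bound on $Dv_\lambda$ follows from $v_\lambda=(\mathrm{id}-P^{-1})/\lambda$.

If $y=P(x)$, then $v(x)=v_\lambda(y)$ and $y-x=\lambda v_\lambda(y)$. The inequality $\langle v(y)-v(x),y-x\rangle\ge-|y-x|^2$ thus becomes
$$\langle v-v_\lambda,v_\lambda\rangle\ge-\lambda|v_\lambda|^2.$$
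Expanding $|v|^2=|(v-v_\lambda)+v_\lambda|^2$ proves (4).

Since $P(\Omega)\subset\Omega$, a change of variables gives
$$\int_\Omega\psi|v_\lambda|^2\ge\int_\Omega(\psi\circ P)\,|v|^2|\det DP|\ge(1-\lambda)^d\int_{\{\psi>0\}}\big(\psi-\lambda R\operatorname{Lip}(\psi)\big)|v|^2.$$
Integrate (4) against $\psi$, and use $1-(d+2)\lambda\le(1-2\lambda)(1-\lambda)^d\le1$. ∎

## III. Lower bounds

Throughout this section, $(A_1)$ and $(A_3)$ hold. The perturbations we use detach a small group from the crowd.

Take $y\in\Omega$ and $h>0$ such that $m:=\varrho_0(B_h(y))\in(0,1/2]$. Define
$$\mathcal T(x):=\tfrac12(x+y)\ \text{ on }B_h(y),\qquad\mathcal T(x):=x\ \text{ elsewhere}.$$
This map is radial about $y$ with a nondecreasing profile, so it is almost everywhere the gradient of a convex function. Also, $\mathcal T_\sharp\varrho_0\in\mathcal P_{ac}(\Omega)$.

Along the corresponding geodesic, $\varrho_s$ gives mass $m$ to $\overline B_{(1-s/2)h}(y)$. The remaining mass lies outside $B_h(y)$, and
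$$\mathcal W_2(\varrho_s,\varrho_0)\le\tfrac12sh\sqrt m.\tag{6}$$

Fix $x_0\in K$. We treat two settings together:

- **(a)** $\tau'=T$, $\alpha=\infty$ and $\alpha_0=1$.
- **(b)** $(A_5)$ holds, $\tau'>\tau(x_0)$ and $\alpha\le\alpha_0$. Here $\alpha_0>0$ is sufficiently small, depending on $x_0$ and $\tau'$.

**Lemma 3.1.** *In either setting, suppose that $\overline B_h(y)\subset\overline B_{\alpha_0}(x_0)$. Then, for all $s\in(0,1]$ and $L\ge0$,*
$$E_\alpha(\varrho_s,L)\ge c\,sh\sqrt m\,e^{-\tau'L}\min\Big\{1,\ \big(shm^{-1/d}e^{-\tau'L}\big)^{1/2}\Big\}.\tag{7}$$

*Proof.* Let $u$ have gain at most $L$ and amplitude at most $\alpha$. Let $X_t$ be the controlled flow for the initial measure $\varrho_s$.

We claim that $X_t(\overline B_h(y))$ meets $\omega$ only during a set of times of measure at most $\tau'$. In setting (a) this is trivial. In setting (b), (3) and (6) show that such times satisfy $\operatorname{dist}(\Phi_t(x_0),\omega)\le C\alpha_0$. By $(A_5)$, the measure of this last set tends to $\tau(x_0)$ as $\alpha_0\to0$. This proves the claim, with $\alpha_0$ independent of $L$.

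At all other times, $u_t$ vanishes on $X_t(\overline B_h(y))$. By Grönwall's lemma, the homeomorphism $Z:=\Phi_T^{-1}\circ X_T$ of $\mathbb R^d$ therefore satisfies
$$|Z(z)-Z(z')|\ge e^{-2MT-\tau'L}|z-z'|,\qquad z,z'\in\overline B_h(y).$$

Put $w:=\frac12sh\,e^{-2MT-\tau'L}$, and let $z\in\overline B_{(1-s/2)h}(y)$. The open set $Z(B_h(y))$ contains $Z(z)$. Its boundary $Z(\partial B_h(y))$ is at distance at least $w$ from $Z(z)$, so it contains $B_w(Z(z))$. Consequently, the sets
$$F_0:=Z\big(\overline B_{(1-s/2)h}(y)\big),\qquad F_1:=Z\big(\mathbb R^d\setminus B_h(y)\big)$$
are at distance at least $w$.

Apply Lemma 2.1 to $Z_\sharp\varrho_s$. Since $\mathcal W_2(\mu^u_T,\mu_T)\ge e^{-MT}\mathcal W_2(Z_\sharp\varrho_s,\varrho_0)$, we obtain (7). ∎

**Proposition 3.2.** *In either setting, there is $c>0$ such that, for $r\in(0,1]$, $0<\varepsilon\le cr$ and $L\ge0$,*
$$\mathcal E_\alpha(r,\varepsilon,L)\ge c\,\varepsilon r^{1/2}e^{-3\tau'L/2}.\tag{8}$$
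*If $x_0\in\Gamma$, then also*
$$\mathcal E_\alpha(r,\varepsilon,L)\ge c\min\big\{\varepsilon e^{-\tau'L},\ r^{3/2}(\varepsilon/r)^{1-1/d}e^{-3\tau'L/2}\big\}.\tag{9}$$

*Proof.* We take $s=r$ and choose $h$ so that $h\sqrt m=\varepsilon/r$. By (6), $\mathcal W_2(\varrho_r,\varrho_0)<\varepsilon$.

For (8), let $y=x_0$. The quantity $h\sqrt m$ is positive and continuous in $h$, and it tends to zero as $h\to0$. So a suitable $h\le\alpha_0$ with $m\le1/2$ exists when $\varepsilon/r$ is small. Since $m\le Ch^d$, we have $hm^{-1/d}\ge c$, and (7) gives (8).

For (9), fix $y\in\Omega\setminus K$ with $|y-x_0|<\alpha_0/3$, and put $h_0:=\operatorname{dist}(y,K)>0$. Now $m>0$ for $h>h_0$, and $m\to0$ as $h\downarrow h_0$. So for small $\varepsilon/r$ a suitable $h$ exists in $(h_0,2h_0)$, and $\overline B_h(y)\subset\overline B_{\alpha_0}(x_0)$. Finally,
$$hm^{-1/d}=h(rh/\varepsilon)^{2/d}\ge c(r/\varepsilon)^{2/d},$$
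and (7) gives (9). ∎

## IV. Upper bounds and proofs of the main results

The control will do three things. It moves each agent back along the geodesic while the agent is in $\omega$. It removes a Lipschitz approximation of the remaining displacement. It also compensates for the change that the perturbation causes in the nonlocal field.

### A. Construction of the control

Consider the open set
$$O:=\{(t,x)\in(0,T)\times\mathbb R^d:\ \Phi_t(x)\in\omega\}.$$
Fix $\eta\in(0,1)$, a function $\chi\in C_c^\infty(O;[0,1])$ and an open set $U\supset K$. Constants may now depend on these choices.

For $a\ge0$, let $f_a$ solve $f'=-af/(1+a\eta f)$ with $f(0)=1$. Then $\log f_a(y)+a\eta(f_a(y)-1)=-ay$. For $y\ge0$, this identity and the equation give
$$0<f_a(y)\le\min\{1,e^{-a(y-\eta)}\},\qquad0\le-f_a'\le\min\{af_a,1/\eta\},\qquad|f_a''|\le a/\eta.\tag{10}$$
The geodesic parameter of the agent labeled $x$ will be
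$$\sigma_t(x):=s\,f_a\Big(\int_0^t\chi(t',x)\,dt'\Big).$$

**Lemma 4.1.** *Assume $(A_1)$, $(A_2)$ and $(A_4)$. There are $\beta_0,C>0$ and $b\ge0$, with $b=0$ if $\chi=0$, for which the following holds.*

*Let $a\ge0$, $0<s\le\beta\le\beta_0$ and $v\in\mathcal V$. Let $g:\mathbb R^d\to\mathbb R^d$ be smooth, with $|g|\le R$ everywhere and $\sigma_T|Dg|\le\beta$ on $U$. Then there is an admissible control of amplitude at most $Cs$ and gain at most $(1+\eta)a+b+C\beta$ whose trajectory from $(\mathrm{id}+sv)_\sharp\varrho_0$ satisfies*
$$\mathcal W_2(\mu^u_T,\mu_T)\le C\|\sigma_T(v-g)\|_{\varrho_0}.$$

*Proof.* All constants below are independent of $a,s,\beta,v,g$. We decrease $\beta_0$ finitely many times.

**Step 1: auxiliary functions.** By (10),
$$\sigma+|\nabla\sigma|+|\partial_t\sigma|\le Cs,\qquad|\nabla\partial_t\sigma|\le Cs(1+a),\qquad\partial_t\sigma=-a_*\sigma,\tag{11}$$
where $0\le a_*(t,x)\le a\chi(t,x)$.

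By $(A_4)$ and compactness, there is a nonnegative $\chi_0\in C_c^\infty(O\cap(J\times U))$ with $\int_0^T\chi_0\,dt\ge1$ on $K$. Choose a smooth $\Theta:\mathbb R\to[0,1]$ with $\Theta(0)=0$ and $\Theta=1$ on $[1,\infty)$. Put
$$\theta_t(x):=\Theta\Big(\int_0^t\chi_0(t',x)\,dt'\Big).$$
Then $\theta_t$ is supported in $U$, vanishes before $J$, and equals $1$ on $K$ after $J$.

The reference flow distorts angles, which would spoil the coefficient of $a$ in the gain. We correct for this with a matrix field. Write $A=A_t(x):=D\Phi_t(x)$. Its singular values lie in $[e^{-MT},e^{MT}]$. Put $c_0:=e^{-3MT}/2$. We need a smooth symmetric $H_t(x)$, with $H_0=I$ and $\partial_tH$ compactly supported in $O$, such that
$$e^{-2MT}I\le H\le e^{2MT}I,\qquad|A^\top AH-I|\le\eta c_0^2\ \text{ on }\operatorname{spt}\chi.\tag{12}$$

If $\chi=0$, take $H=I$. Otherwise, let $Q$ be a sufficiently fine mollification of the continuous field $(A^\top A)^{-1}$. Take $\chi_1\in C_c^\infty(O;[0,1])$ equal to $1$ near $\operatorname{spt}\chi$, and solve
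$$\partial_tH=n\chi_1(Q-H),\qquad H_0=I.$$
Each $H_t(x)$ is an average of $I$ and earlier values of $Q$, which gives the first part of (12). For $(t,x)\in\operatorname{spt}\chi$, we have $\chi_1(\cdot,x)=1$ on an interval of fixed length ending at $t$. Hence $H\to Q$ uniformly on $\operatorname{spt}\chi$ as $n\to\infty$. A large fixed $n$ gives the second part.

**Step 2: the trajectories.** Let $(\nu_t)$ be a continuous curve in $\mathcal P_c(\mathbb R^d)$. Put $\Delta(t):=\mathcal W_2(\nu_t,\mu_t)$ and $\bar\Delta:=\max_t\Delta(t)$. Let $\Psi_t$ be the flow of $V_t(\cdot,\nu_t)$, and let $G:=\Psi_T^{-1}\circ\Phi_T$. Grönwall's lemma, applied to the flows and their variational equations, gives
$$\operatorname{Lip}(D\Psi_t)\le C,\qquad\|\Psi_t-\Phi_t\|_{C^1}+\|G-\mathrm{id}\|_{C^1}\le C\bar\Delta.\tag{13}$$
Define
$$k:=G-\mathrm{id}-\sigma_TH_Tg,\qquad\xi_t:=\mathrm{id}+\sigma_tH_tv+\theta_tk,\qquad X_t:=\Psi_t\circ\xi_t.$$
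We look for a curve $\nu$ with $\nu_t=X_{t\sharp}\varrho_0$ and $\bar\Delta\le Cs$.

By (13) and Taylor's formula,
$$\big|X_t-(1-\theta_t)\Psi_t-\theta_t\,\Psi_t\circ G\big|\le C_1(s+\bar\Delta^2).$$
The maps $\Psi_t$ and $\Phi_t$ agree at $t=0$, while $\Psi_t\circ G$ and $\Phi_t$ agree at $t=T$. Therefore
$$|\Psi_t-\Phi_t|\le I_-(t):=N\int_0^te^{M(t-t')}\Delta(t')\,dt',$$
$$|\Psi_t\circ G-\Phi_t|\le I_+(t):=N\int_t^Te^{M(t'-t)}\Delta(t')\,dt'.$$

By (2), we can choose $n'>M$ such that
$$q:=\frac{N(e^{M\ell}-1)}M+\frac{Ne^{M\ell}}{n'-M}<1.$$
Set $w(t):=e^{-n'\operatorname{dist}(t,J)}$ and $C_2:=2C_1/((1-q)\min w)$.

Suppose that $\Delta\le C_2sw$. Splitting the integrals at the endpoints of $J$ shows that $I_-(t)\le qC_2sw(t)$ for $t\le\sup J$, and that $I_+(t)\le qC_2sw(t)$ for $t\ge\inf J$. If $C_2^2\beta_0\le1$, the properties of $\theta$ now give
$$|X_t-\Phi_t|\le qC_2sw(t)+2C_1s\le C_2sw(t)\quad\text{on }K.$$

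Consider the closed convex set of all $Y\in C([0,T]\times K;\mathbb R^d)$ with $|Y_t-\Phi_t|\le C_2sw(t)$. To each $Y$, associate $\nu_t:=Y_{t\sharp}\varrho_0$ and then the restriction of $X$ to $[0,T]\times K$. We have just shown that this map sends the set into itself. It is continuous by Grönwall's lemma. For fixed $v$ and $g$, its values are uniformly Lipschitz, so its image is relatively compact. Schauder's theorem provides the required curve $\nu$, which we now fix.

In particular, $|k|\le Cs$ and $|X_t-\Phi_t|\le Cs$ on $\mathbb R^d$. Also, $|Dk|\le C\beta$ on $U$, and $D\Psi_t(\xi_t)=A+O(s)$.

**Step 3: invertibility.** Fix $(t,x)$ and a vector $z$. Put
$$p:=\sigma_t(x)Dv(x)z,\qquad Z:=A(z+Hp).$$
Then $\langle p,z\rangle\ge-s|z|^2$. If $4\beta_0\le e^{-2MT}$, it follows that
$$\langle H^{-1}(z+Hp),z+Hp\rangle=\langle H^{-1}z,z\rangle+2\langle z,p\rangle+\langle Hp,p\rangle\ge\tfrac12e^{-2MT}(|z|^2+|p|^2).$$
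The bounds on $A$ and $H$ then give
$$|Z|\ge c_0(|z|+|p|).\tag{14}$$

On $\operatorname{spt}\chi$ we need a finer estimate. Since $|Az|^2\ge2s|z|^2$, (12) and (14) imply
$$|Z|^2=|Az|^2+2\langle z,A^\top AHp\rangle+|AHp|^2\ge|AHp|^2-2\eta c_0^2|z||p|\ge|AHp|^2-\eta|Z|^2.$$
Thus
$$|AHp|\le(1+\eta/2)|Z|\quad\text{on }\operatorname{spt}\chi.\tag{15}$$

By (11) and Step 2, $D\xi_tz=z+Hp+O(\beta|z|)$. Together with (14), this gives
$$|DX_tz|\ge(1-C\beta)|Z|.\tag{16}$$
For small $\beta_0$, the map $X_t$ is therefore a proper local $C^1$ diffeomorphism, and hence a diffeomorphism of $\mathbb R^d$.

**Step 4: the control.** Define
$$\tilde u_t:=D\Psi_t(\xi_t)\,\partial_t\xi_t,\qquad u_t:=\tilde u_t\circ X_t^{-1}.$$
We have $|\partial_t\xi_t|\le Cs$, so $\|u\|_\infty\le Cs$. Moreover, $\partial_t\xi$ vanishes outside a fixed compact subset of $O$. The map $(t,x)\mapsto\Phi_t(x)$ sends that subset to a compact subset of $\omega$. Since $|X_t-\Phi_t|\le Cs$, we get $\operatorname{spt}u_t\subset\omega$ for small $\beta_0$.

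To bound the gain, use (11) to write
$$D\partial_t\xi_t\,z=-a_*Hp+(\partial_tH)p+O\big(\beta(1+a)|z|\big).$$
The map $\tilde u_t$ is locally Lipschitz. Differentiating its factor $D\Psi_t(\xi_t)$ contributes at most $Cs|D\xi_tz|\le Cs|Z|$. Since $a_*$ vanishes outside $\operatorname{spt}\chi$, (14) and (15) give, for almost every $x$,
$$|D\tilde u_tz|\le\big((1+\eta/2)a+C\|\partial_tH\|_\infty+C\beta(1+a)\big)|Z|.$$
Divide by (16) and decrease $\beta_0$. This yields
$$\operatorname{Lip}(u_t)\le(1+\eta)a+b+C\beta,$$
where $b$ is a constant multiple of $\|\partial_tH\|_\infty$.

By construction, $\partial_tX_t=V_t(X_t,\nu_t)+u_t(X_t)$ and $X_0=\mathrm{id}+sv$. Hence $\nu_t=X_{t\sharp}\varrho_0$ is the controlled trajectory. On $K$ we have $\xi_T=G+\sigma_TH_T(v-g)$. Since $\Psi_T\circ G=\Phi_T$, it follows that $|X_T-\Phi_T|\le C\sigma_T|v-g|$ on $K$. Taking the norm in $L^2(\varrho_0)$ finishes the proof. ∎

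**Proposition 4.2.** *Assume $(A_1)$–$(A_4)$. Let $0<\eta<\min\{1,\tau_K/2\}$, and put $\tau_1:=\tau_K-2\eta$ and $\tau_2:=\tau_\Gamma-2\eta$. There are $C,r_0>0$ such that, for all $r\in(0,r_0]$, $\varepsilon>0$ and $a\ge0$,*
$$\mathcal E_{Cr}\big(r,\varepsilon,(1+\eta)a+C\big)\le C\varepsilon r^{1/2}e^{-3a\tau_1/2}+C\min\big\{\varepsilon e^{-a\tau_2},\ r^{3/2}e^{-3a\tau_2/2}\big\}.\tag{17}$$
*The last term is omitted when $K=\Omega$.*

*Proof.* Take $\chi_n\in C_c^\infty(O;[0,1])$ increasing to the indicator of $O$. The continuous functions $\int_0^T\chi_n\,dt$ increase to $\tau$. By compactness, for some $\chi=\chi_n$ this integral exceeds $\tau_K-\eta$ on an open set $U\supset K$ and exceeds $\tau_\Gamma-\eta$ on an open set $U'\supset\Gamma$. For $0<s\le r$, (10) gives
$$\sigma_T\le s_1:=se^{-a\tau_1}\ \text{ on }U,\qquad\sigma_T\le s_2:=se^{-a\tau_2}\ \text{ on }U'.$$

Choose $\zeta\in C_c^\infty(U';[0,1])$ equal to $1$ on $\Gamma$. If $\Gamma$ is empty, take $\zeta=0$ and drop all terms with index $2$. For $v\in\mathcal V$, put
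$$\lambda_i:=9s_i/\beta_0,\qquad g:=(1-\zeta)v_{\lambda_1}+\zeta v_{\lambda_2}.$$
If $r_0$ is small, then $\lambda_i\le1/2$, and Lemma 2.4 gives
$$\sigma_T|Dg|\le\tfrac23\beta_0+2Rs\|\nabla\zeta\|_\infty\le\beta_0\quad\text{on }U.$$
So Lemma 4.1 applies with $\beta=\beta_0$.

The function $\psi:=(1-\zeta)\mathbf 1_K$ is Lipschitz on $\Omega$. Indeed, every segment from $K$ to $\Omega\setminus K$ meets $\Gamma$, where $1-\zeta=0$. For $v_{\lambda_1}$, use (5) with this weight. For $v_{\lambda_2}$, use either (4) or (5) with weight $1$. Convexity of the square and $(A_3)$ then give
$$\begin{aligned}\|\sigma_T(v-g)\|_{\varrho_0}^2&\le s_1^2\int\psi\,|v-v_{\lambda_1}|^2d\varrho_0+s_2^2\int|v-v_{\lambda_2}|^2d\varrho_0\\&\le Cs_1^3\|v\|_{\varrho_0}^2+Cs_2^2\min\{\|v\|_{\varrho_0}^2,\ s_2\}.\end{aligned}$$

Now let $\varrho_s\in S_r$ satisfy $\mathcal W_2(\varrho_s,\varrho_0)<\varepsilon$. Approximate its direction by $v_n\in\mathcal V$ as in Lemma 2.3. Then $(\mathrm{id}+sv_n)_\sharp\varrho_0\to\varrho_s$ and $s\|v_n\|_{\varrho_0}\to\mathcal W_2(\varrho_s,\varrho_0)$. The bounds on gain and amplitude do not depend on $n$. Continuity of $E_\alpha(\cdot,L)$ therefore gives (17). ∎

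### B. Proofs of the theorems

*Proof of Theorem 1.2.* For (i), use Lemma 3.1 in setting (a), with $y=x_0$ and a fixed small $h$.

For (ii), use Lemma 4.1 with $\eta=1/2$, $\chi=0$, $U=\mathbb R^d$ and $a=0$. Fix $\beta\le\beta_0$ with $C\beta\le L$. For $s\le r\le\beta/6$, take $g=v_\lambda$ with $\lambda=3s/\beta$. Then
$$E_{Cr}\big((\mathrm{id}+sv)_\sharp\varrho_0,L\big)\le Cs\|v-v_\lambda\|_{\varrho_0}.\tag{18}$$
By (5) with $\psi=1$, the right-hand side is at most $C\beta^{-1/2}s^{3/2}$. Lemma 2.3 extends the bound to all of $S_r$. ∎

*Proof of Theorem 1.3.* Fix $r$, and suppose that $\mathcal E_\alpha(r,\varepsilon,L)\le\varepsilon^{1+\kappa}$ with $\varepsilon$ small. Inequalities (8) and (9) give, respectively,
$$\tau'L\ge\tfrac23\kappa\log(1/\varepsilon)-C_r,\qquad\tau'L\ge\kappa_d\log(1/\varepsilon)-C_r,$$
where $C_r$ does not depend on $\varepsilon$ or $L$. In setting (a), these prove (i).

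For the lower bound in (ii), use setting (b) with $\tau'=\tau(x_0)/(1-\delta)$. Take $x_0$ to be a minimizer of $\tau$ on $K$ in the first inequality. If $\Gamma$ is nonempty, take a minimizer on $\Gamma$ in the second.

For the upper bound, choose $\eta$ so small that $(1+\eta)/(1-2\eta/\tau_K)\le1+\delta$. Decrease $r_0$ in Proposition 4.2 so that $Cr_0\le\alpha$. Take
$$a=\frac{\gamma_1\log(1/\varepsilon)}{1-2\eta/\tau_K}+a_0.$$
Since $\tau_\Gamma\ge\tau_K$, we have
$$e^{-a\tau_1}\le\varepsilon^{2\kappa/3}e^{-a_0\tau_1},\qquad e^{-a\tau_2}\le\varepsilon^{\kappa_1}e^{-a_0\tau_2}.$$
For a large constant $a_0$, the right-hand side of (17) is then at most $\varepsilon^{1+\kappa}$. Hence $L^*_\alpha(r,\kappa,\varepsilon)\le(1+\eta)a+C$, which gives the upper bound. ∎

Our last example shows that the exponent $3/2$ depends on the density being bounded. With a fixed gain, no positive $\kappa$ works for all densities with a given support.

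**Example 4.3 (every exponent between $1$ and $3/2$ occurs).** Let $\Omega=[-1,1]^d$ and $\kappa\in(0,1/2)$. Let $\varrho_0$ have density proportional to $|x_1|^{2\kappa-1}$ on $\Omega$, so that $\varrho_0\{|x_1|<s\}=s^{2\kappa}$. Assume $(A_1)$, $(A_2)$ and $(A_4)$, and fix $L>0$. We claim that, for small $r$ and with constants depending on $L$,
$$c\,r^{1+\kappa}\le\sup_{\varrho\in S_r}E_\infty(\varrho,L)\le C\,r^{1+\kappa}.$$

For the upper bound, note that (18) does not use $(A_3)$. Apply (4) on $\{|x_1|<\lambda\}$ and (5) elsewhere. This gives
$$\|v-v_\lambda\|_{\varrho_0}^2\le R^2\lambda^{2\kappa}+C\lambda^{2\kappa-1}\lambda\le C\lambda^{2\kappa},$$
and the upper bound follows.

For the lower bound, take the optimal map $\mathcal T(x)=(\frac12(x_1+\operatorname{sgn}x_1),x_2,\dots,x_d)$. The measure $\varrho_r$ gives no mass to $\{|x_1|<r/2\}$, and it gives mass at least $r^{2\kappa}$ to $\{|x_1|<2r\}$.

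Let $X_t$ be the controlled flow for a control of gain at most $L$. The map $Z:=\Phi_T^{-1}\circ X_T$ is $\Lambda$-bi-Lipschitz, with $\Lambda=e^{(2M+L)T}$. Put $\nu:=Z_\sharp\varrho_r$ and $\Sigma:=Z(\Omega\cap\{x_1=0\})$. Then
$$\nu\big(B_{r/(2\Lambda)}(\Sigma)\big)=0,\qquad\nu\big(B_{2\Lambda r}(\Sigma)\big)\ge r^{2\kappa}.$$

We may assume that $\mathcal W_2^2(\nu,\varrho_0)\le r^{2+2\kappa}/2$, since otherwise the bound holds. Markov's inequality then gives $\varrho_0(B_{4\Lambda r}(\Sigma))\ge r^{2\kappa}/2$. The $4\Lambda r$-neighborhood of $\partial\Omega$ has mass $O(r)$, so $\varrho_0(B_{4\Lambda r}(\Sigma\cap\Omega))\ge r^{2\kappa}/4$ for small $r$.

Take a maximal $r$-separated set $\{y_i\}\subset\Sigma\cap\Omega$. The balls $B_{5\Lambda r}(y_i)$ cover $B_{4\Lambda r}(\Sigma\cap\Omega)$, and the balls $B_{r/(4\Lambda)}(y_i)$ are disjoint. Since $\varrho_0$ is doubling on $\Omega$, the smaller balls have total mass at least $cr^{2\kappa}$. They lie at distance at least $r/(4\Lambda)$ from $\operatorname{spt}\nu$. Therefore
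$$\mathcal W_2(\mu_T^u,\mu_T)\ge e^{-MT}\mathcal W_2(\nu,\varrho_0)\ge c\,r^{1+\kappa}.$$
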